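\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}{Remark}

\title{Spectral Limits and Sharp Rates of the Local Curved Mesh Method on Quasi-Uniformly Sampled Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the local curved mesh method of Peoples and Harlim for quasi-uniform point clouds on a smooth closed surface in $\BR^3$, with exact tangent planes, vertex quadrature, and a fixed, sufficiently large number of neighbors. Up to an error of the order of the fill distance $h$, the method solves a weighted eigenvalue problem whose weight measures how often the local meshes cover the surface. This weight need not tend to one. On the uniform angular grid of the standard torus it tends to $1+\frac13\sgn K$, where $K$ is the Gaussian curvature. On any surface, every bounded weight $\rho\geq1$ that equals one at the planar points is the limit along some quasi-uniform sequence. In particular, the estimated Bochner eigenvalues can converge to negative numbers. When the local meshes fit together into one triangulation, we prove that the eigenvalue error is $O(h)$, and that for the Bochner Laplacian this rate is sharp on every surface other than a round sphere. Finally, a different assembly on the same local meshes estimates the Bochner eigenvalues with error $O(h^2)$ on all quasi-uniform clouds.
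\end{abstract}

\section{Introduction}

Eigenvector fields of the Bochner and Hodge Laplacians provide bases for vector-valued data on a manifold $M$. When $M$ is known only through a sample $X=\{x_1,\dots,x_N\}$, these operators are commonly estimated with neighborhood graphs. Spectral convergence of such estimators was proved for random samples in \cite{SW}, and for nets with given parallel transports in \cite{BIKL}. See \cite{Le} for recent results on Hodge Laplacians and \cite{GLV} for minimax rates for weighted scalar Laplacians.

Local mesh methods \cite{CRT,LLZ} aim instead at the accuracy of finite elements without a global mesh. The neighbors of each point are projected to its tangent plane and triangulated there, and the triangles at that point supply one row of the stiffness and mass matrices. Peoples and Harlim \cite{PH} extended this approach to vector fields by bending each local mesh with a least-squares quadratic, which supplies Christoffel symbols. For quasi-uniform data with fill distance $h$ on a surface, their Theorem~4.1 bounds the Bochner eigenvalue error by a term of order $h^2$ and a term proportional to $Nh^3\asymp h$, under a spectral gap condition. Two improvements suggest themselves: to remove the gap condition, and to replace $h$ by the finite element rate $h^2$.

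Both depend on how the choices made at different points interact. It is well known that Delaunay stars computed in different tangent planes can disagree \cite{BG}, and that Delaunay triangulations can be stabilized by perturbing the points \cite{BDG}. We are not aware of published work that determines the effect of this disagreement on the limiting spectrum.

In this paper we show that neither improvement is possible. As in the analysis of \cite{PH}, we consider quasi-uniform clouds on a closed surface in $\BR^3$ with exact tangent planes. We take the surface to be smooth, use the vertex quadrature of their implementation, and fix a sufficiently large number of neighbors. We first prove that, up to $O(h)$, the estimated Bochner eigenvalues are those of
\begin{equation}\label{intro}
\Delta_BU+(1-\rho)S^2U=\lambda\rho U,
\end{equation}
where $S$ is the shape operator and $\rho$ is the ratio of the local mesh mass to the Voronoi area (Theorem~\ref{main}). The gap condition of \cite{PH} turns out to fail on every sufficiently fine quasi-uniform cloud (Proposition~\ref{gap}), and without it convergence can fail. On the uniform grid of the torus used in \cite{PH}, the limit weight is $1+\frac13\sgn K$ (Theorem~\ref{torus}). On any surface, every bounded $\rho\ge1$ with $\rho=1$ on $\{S=0\}$ occurs (Theorem~\ref{universal}). One consequence is that the scalar method, applied to points on the unit sphere, can converge to the spectrum of any Riemannian two-sphere, up to scale.

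If the local meshes agree with each other, the error is $O(h)$. For the Bochner Laplacian we prove a matching worst-case lower bound on every surface except round spheres (Theorem~\ref{lower}). Both limitations come from the assembly, since the same local meshes support a Bochner estimator with error $O(h^2)$ whether or not they agree (Theorem~\ref{second}).

The paper proceeds as follows. Section~\ref{sec2} recalls the method and compares its local meshes with a global one. Section~\ref{sec3} derives \eqref{intro}. Section~\ref{sec4} constructs the incorrect limits, and Section~\ref{sec5} treats rates. The proofs of two geometric lemmas are deferred to Appendix~\ref{app}.

\section{Local Meshes and Operator Approximation}\label{sec2}

This section fixes the setting, writes the method of \cite{PH} in tangent coordinates, and collects the geometric facts needed later.

\subsection{Local curved meshes}\label{setting}

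Let $M\subset\BR^3$ be a smooth, closed, connected surface with unit normal $n$, and let $P_x$ be the orthogonal projection onto $T_xM$. The \emph{chart at $x$} is the map $y\mapsto P_x(y-x)$. Near $x$ the surface is a graph $\{x+v+z_x(v)n(x)\}$. We write $S(x)=D^2z_x(0)$ and $K=\det S$. For $X=\{x_1,\dots,x_N\}\subset M$, set
\[
h=\sup_{x\in M}\min_i|x-x_i|,\qquad q=\tfrac12\min_{i\ne j}|x_i-x_j|.
\]
The cloud is \emph{$c_q$-quasi-uniform} if $h\le c_qq$, in which case $N\asymp h^{-2}$. A \emph{quasi-uniform sequence} has a common $c_q$ and $h\to0$. We abbreviate $P_i=P_{x_i}$, $z_i=z_{x_i}$ and $v_{ij}=P_i(x_j-x_i)$.

The \emph{stencil} of $x_i$ consists of its $k$ nearest points in $X$, including $x_i$. The \emph{ring} $R(i)$ is the set of triangles at the origin in a Delaunay triangulation of the projected stencil, and $e_i$ is the hat function of the origin on $R(i)$. The quadratic $p_i$ is the least-squares fit of $z_i$ on the projected stencil, with weight $1$ at the origin and $1/k$ elsewhere. It induces the metric $g_i=I+\nabla p_i\otimes\nabla p_i$. Ties in the choice of stencils and rings may be broken arbitrarily.

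Throughout, $X$ is $c_q$-quasi-uniform, $h$ is sufficiently small, and $k\ge k_0(c_q)$ is fixed. Here $k_0\ge50$ is chosen so that every stencil contains all points within $L_0h$ of its center, where $L_0\ge20$ is an absolute constant large enough to make the quadratic fit stable. Stencils then have radius $O(h)$, and on discs of such radius the standard least-squares estimate \cite{MSD} gives
\begin{equation}\label{fit}
|D^a(p_i-z_i)|\le Ch^{3-a},\qquad a=0,1,2.
\end{equation}
Constants may depend on $M$, $c_q$ and $k$ unless they are called absolute.

\subsection{Stiffness and mass matrices}

A \emph{nodal field} $W$ assigns a vector $W_j\in T_{x_j}M$ to each point. In the chart at $x_i$, the vector $W_j$ is represented by
\begin{equation}\label{coef}
c_{ij}(W)=P_iW_j+\sigma\,\frac{\nabla(z_i-p_i)(v_{ij})\cdot P_iW_j}{1+|\nabla p_i(v_{ij})|^2}\,\nabla p_i(v_{ij}).
\end{equation}
For $\sigma=1$ this solves the regression of $W_j$ onto the tangent plane of the fitted graph at $v_{ij}$, as in \cite[Section~4.3]{PH}. For $\sigma=0$ it is the reduced implementation of \cite[Appendix~A]{PH}. Our results hold for both choices. By \eqref{fit}, the second term is $O(h^3|W_j|)$, and it is $O(h^4|W_i|)$ when $j=i$.

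Let $W^{(i)}$ be the piecewise linear function on $R(i)$ with nodal values \eqref{coef}. Let $\mathcal Q_T[f]$ be $|T|/3$ times the sum of $f$ over the vertices of $T$. The Bochner stiffness form is
\begin{equation}\label{stiff}
\hat s(V,W)=\sum_i\sum_{T\in R(i)}\mathcal Q_T\Big[\big\langle\nabla^{g_i}(e_ic_{ii}(V)),\nabla^{g_i}W^{(i)}\big\rangle_{g_i}\sqrt{\det g_i}\Big].
\end{equation}
For the Hodge Laplacian, the pairing $\langle A,B\rangle_{g_i}$ of covariant derivatives is replaced by $\langle A,B\rangle_{g_i}+\tr A\tr B-\tr(AB)$, which is the sum of the curl and divergence pairings. The mass form $\hat b$ is \eqref{stiff} without derivatives. Since $e_i$ vanishes at all other nodes,
\begin{equation}\label{mass}
\hat b(W,W)=(1+O(h^4))\sum_im_i|W_i|^2,\qquad m_i=\int e_i=\tfrac13\operatorname{area}R(i).
\end{equation}
The estimates $\hat\lambda_1\le\hat\lambda_2\le\cdots$ are the eigenvalues of the symmetric part of $\hat s$ relative to $\hat b$.

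The \emph{scalar method} of \cite[Section~3.1]{PH} is defined in the same way for functions, using the flat triangles in $\BR^3$ spanned by the vertices of $R(i)$.

\subsection{Comparison with a global mesh}

If $[0,v_{ij}]$ is an edge of $R(i)$ with opposite angles $\alpha,\beta$, let $w_{ij}=\frac12(\cot\alpha+\cot\beta)$. Otherwise let $w_{ij}=0$. This weight is the length of the planar Voronoi edge between $0$ and $v_{ij}$ divided by $|v_{ij}|$, so it is nonnegative and independent of tie-breaking. For piecewise linear $u$ one has $\int\nabla e_i\cdot\nabla u=\sum_jw_{ij}(u_i-u_j)$. Taking $u$ linear gives
\begin{equation}\label{linear}
\sum_jw_{ij}v_{ij}=0.
\end{equation}

\begin{lem}\label{planar}
(a) On a subset of $M$ of diameter $O(h)$, the charts at any two of its points differ by a rigid motion and an error $O(h^3)$.

(b) The triangles of $R(i)$ surround the origin and have circumradius at most $h$, sides at least $q$, and angles bounded below.

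(c) If the projected points move by at most $\delta h$, with $\delta$ small, then $w_{ij}$ changes by at most $C\delta$.
\end{lem}

The masses $m_i$ do not share property (c), because they jump when a diagonal is flipped.

\begin{defi}
The cloud $X$ is \emph{compatible} if each triangle that belongs to the ring of one of its vertices also belongs to the rings of the other two.
\end{defi}

For four points of $M$ with diameter at most $10h$, and $x\in M$ within $20h$ of them, let $\mathcal D_x$ be the determinant with rows $(1,u,|u|^2)$, where $hu$ runs over their coordinates in the oriented chart at $x$. By Lemma~\ref{planar}(a), $|\mathcal D_x-\mathcal D_{x'}|\le C_1h^2$. Call a set \emph{protected} if each such quadruple in it has $|\mathcal D_x|>C_1h^2$ for some such $x$. Part (a) of the next lemma is a version of the perturbation argument of \cite{BDG}.

\begin{lem}\label{global}
(a) Protected clouds are compatible. One can make $X$ protected by moving its points along $M$ by at most $Ch^3$, while keeping any given protected subset fixed.

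(b) There is a triangulated polyhedral surface $M_h$ with vertex set $X$, whose triangles have diameter at most $3h$ and inradius at least $ch$, and which the closest point projection maps homeomorphically onto $M$. Its cotangent weights $w^0_{ij}=w^0_{ji}$ satisfy
\begin{equation}\label{weights}
|w_{ij}-w^0_{ij}|\le Ch^2.
\end{equation}
If $X$ is compatible, the triangles of $M_h$ can be taken to be those of the rings.
\end{lem}

Both lemmas are proved in Appendix~\ref{app}. The mesh $M_h$ is used only in the analysis.

\section{Convergence of Eigenvalues}\label{sec3}

We expand one row of the stiffness matrix in Section~\ref{rowsec} and sum the rows in Section~\ref{varsec}. Section~\ref{mainsec} identifies the limiting spectrum and discusses the gap condition. For a symmetric $2\times2$ matrix $A$, put
\[
\Theta(A)=A^2\quad\text{(Bochner)},\qquad \Theta(A)=A^2-(\det A)I\quad\text{(Hodge)}.
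\]

\subsection{Local stiffness approximation}\label{rowsec}

\begin{lem}\label{row}
Fix $i$ and a quadratic $p$ with $|\nabla p(0)|\le Ch$ and $|D^2p|\le C$. Evaluate the $i$th term of \eqref{stiff} with the metric of $p$, the test field $e_i\xi$, and a piecewise linear trial field $c$ with nodal values $c_j$. The result is
\[
\xi\cdot\sum_jw_{ij}(c_i-c_j)-m_i\,\xi\cdot\Theta(D^2p)c_i+\xi\cdot\sum_jB_{ij}(p)(c_j-c_i)+O\big(h^4|\xi|\max_j|c_j|\big).
\]
The sums run over the vertices of $R(i)$, and the entries of $B_{ij}(p)$ are quadratic forms in $(\nabla p(0),hD^2p)$ with bounded coefficients independent of $p$.
\end{lem}

\begin{proof}
Write $A=D^2p$. The covariant derivative on the graph of $p$ is
\[
\nabla^gc=Dc+\frac{\nabla p\otimes Ac}{1+|\nabla p|^2}.
\]
After dilating the ring by $1/h$, the row is a smooth function of $(\nabla p(0),hA)=O(h)$, with bounded derivatives by Lemma~\ref{planar}(b). It is even, because $p$ and $-p$ induce the same metric. It therefore equals a constant term plus a quadratic term plus $O(h^4)$.

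The constant term is $\xi\cdot\sum_jw_{ij}(c_i-c_j)$. In the Hodge case the extra terms form a null Lagrangian, and they integrate to zero because $e_i$ vanishes on the boundary of the ring.

In the quadratic term, write $c=c_i+(c-c_i)$. The second part defines $B_{ij}$. For the first part the Bochner integrand is $(\xi\cdot\nabla p)(\nabla e_i\cdot Ac_i)$. It is affine on each triangle, so the quadrature is exact, and integration by parts gives $-m_i\,\xi\cdot A^2c_i$. The Hodge integrand has the additional terms
\[
(\xi\cdot\nabla e_i)(\nabla p\cdot Ac_i)-(\nabla e_i\cdot\nabla p)(\xi\cdot Ac_i),
\]
whose integral is $m_i\,\xi\cdot((\tr A)A-A^2)c_i=m_i(\det A)\,\xi\cdot c_i$.
\end{proof}

\subsection{Variational approximation}\label{varsec}

Let $\mathrm{Vor}_i$ be the set of points of $M$ whose nearest sample is $x_i$, and define
\[
\rho_X=\frac{m_i}{|\mathrm{Vor}_i|}\quad\text{on }\mathrm{Vor}_i.
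\]
By Lemma~\ref{planar}(b), $c\le\rho_X\le C$. For any measurable $\rho$ with positive upper and lower bounds, define forms on $H^1(TM)$ by
\[
a_\rho(U,U')=\int_M\big(\langle dU,dU'\rangle-\rho\,U\cdot\Theta(S)U'\big),\qquad b_\rho(U,U')=\int_M\rho\,U\cdot U',
\]
and let $\lambda_\ell[\rho]$ be the eigenvalues of this pair in increasing order. Here $dU$ is the derivative of $U$ as a map into $\BR^3$, so $|dU|^2=|\nabla U|^2+|SU|^2$. In the Bochner case the eigenvalue problem is \eqref{intro}. In both cases $\lambda_\ell:=\lambda_\ell[1]$ is the true eigenvalue, since $\Delta_H=\Delta_B+K$.

Let $I_hW:M\to\BR^3$ be the piecewise linear interpolant of $W$ on $M_h$, transferred to $M$ by the closest point projection. Let $\Pi W$ be its tangential part, and set $\|W\|_1=\|I_hW\|_{H^1}$. We use two standard facts about surface finite elements \cite{Dz}. The metrics of $M_h$ and $M$ agree up to a factor $1+O(h^2)$, and
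\begin{equation}\label{interp}
\|u-I_hu\|_{L^2}+h\|u-I_hu\|_{H^1}\le Ch^2\|u\|_{H^2}.
\end{equation}
With $\delta_i(W)=\max\{|W_j-W_i|:|x_j-x_i|\le5h\}$, shape regularity also gives
\begin{equation}\label{norms}
\sum_i\big(h^2|W_i|^2+\delta_i(W)^2\big)\le C\|W\|_1^2.
\end{equation}

\begin{lem}\label{forms}
For all nodal fields, $\|\Pi W-I_hW\|_{H^1}\le Ch\|W\|_1$, and with $\rho=\rho_X$,
\[
|\hat s(V,W)-a_\rho(\Pi V,\Pi W)|+|\hat b(V,W)-b_\rho(\Pi V,\Pi W)|\le Ch\|V\|_1\|W\|_1.
\]
If $X$ is compatible, this also holds with $\rho=1$.
\end{lem}

\begin{proof}
On each triangle, $n\cdot I_hW$ vanishes at the vertices and has second derivatives bounded by $C(|I_hW|+|dI_hW|)$. The local interpolation estimate proves the first claim.

By Lemma~\ref{row}, \eqref{fit}, \eqref{coef} and \eqref{weights}, the $i$th term of $\hat s(V,W)$ is
\[
V_i\cdot\sum_jw^0_{ij}(W_i-W_j)-m_iV_i\cdot\Theta(S(x_i))W_i+O\big(|V_i|(h^2\delta_i(W)+h^3|W_i|)\big),
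\]
where we used $V_i\cdot P_iW_j=V_i\cdot W_j$. By \eqref{norms}, the remainders sum to $O(h)\|V\|_1\|W\|_1$. The first terms sum to the Dirichlet pairing on $M_h$, which is $\int_M\langle dI_hV,dI_hW\rangle+O(h^2)\|V\|_1\|W\|_1$.

The second terms and the mass form are integrals against $\rho_X$ of functions that are constant on each $\mathrm{Vor}_i$. The function equal to $W_i$ on $\mathrm{Vor}_i$ differs from $I_hW$ by at most $Ch\|W\|_1$ in $L^2$, by \eqref{norms}. This proves the estimate for $\rho_X$.

If $X$ is compatible, then $m_i=(1+O(h^2))\sum_{T\ni x_i}|T|/3$, with $T$ running over the triangles of $M_h$. The sums containing $m_i$ are then vertex quadratures on $M_h$, and the same comparison on each triangle gives the estimate with $\rho=1$.
\end{proof}

\subsection{Main result}\label{mainsec}

\begin{theo}\label{main}
In the setting of Section~\ref{setting}, the following hold for each $\ell$ and for both the Bochner and Hodge Laplacians.
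\begin{enumerate}
\item[(a)] $|\hat\lambda_\ell-\lambda_\ell[\rho_X]|\le C_\ell h$.
\item[(b)] If $\rho_X\to\rho$ weakly-$*$ in $L^\infty(M)$ along a quasi-uniform sequence, then $\hat\lambda_\ell\to\lambda_\ell[\rho]$.
\item[(c)] If $X$ is compatible, then $|\hat\lambda_\ell-\lambda_\ell|\le C_\ell h$.
\end{enumerate}
The same holds for the scalar method, where $\lambda_\ell[\rho]$ refers to $\Delta_Mu=\lambda\rho u$ and $\Delta_M\ge0$ is the Laplace--Beltrami operator.
\end{theo}

\begin{proof}
Take $\rho=\rho_X$ in (a) and $\rho=1$ in (c). Fix $\tau$, independent of $X$, such that $a_\rho+\tau b_\rho$ is equivalent to the squared $H^1$ norm. By Lemma~\ref{forms}, $\Pi$ is injective, and the quotient $\hat b/(\hat s+\tau\hat b)$ at $W$ differs from $b_\rho/(a_\rho+\tau b_\rho)$ at $\Pi W$ by at most $Ch$, uniformly in $W\neq0$. The max-min principle gives
\[
\big|(\hat\lambda_\ell+\tau)^{-1}-(\mu_\ell+\tau)^{-1}\big|\le Ch,
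\]
where $\mu_\ell\ge\lambda_\ell[\rho]$ is the $\ell$th Ritz value on the range of $\Pi$. The coefficients of the weighted problem are uniformly bounded, so its first $\ell$ normalized eigenfields are uniformly bounded in $H^2$. Using their nodal values as trial fields, \eqref{interp} yields $\mu_\ell\le\lambda_\ell[\rho]+C_\ell h$. This proves (a) and (c).

The map $U\mapsto U\otimes U$ sends the unit ball of $H^1$ to a precompact subset of $L^1$. Weak-$*$ convergence of the weights therefore gives uniform convergence of both forms on that ball. Hence $\lambda_\ell[\rho_X]\to\lambda_\ell[\rho]$, which proves (b).

In the scalar method, the spatial and projected edge lengths agree up to a factor $1+O(h^2)$. Its rows are thus $\sum_j(w_{ij}+O(h^2))(u_i-u_j)$ and its masses are $m_i(1+O(h^2))$. The same argument applies with $\Pi=I_h$ and $\Theta=0$.
\end{proof}

No gap condition was needed. To compare with \cite[Theorem~4.1]{PH}, let $\mathbf A,\mathbf B$ be the symmetrized matrices assembled with $z_i$ in place of $p_i$ and with exact integration. That theorem assumes $c(\mathbf A,\mathbf B)>CNh^3$, where
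\[
c(\mathbf A,\mathbf B)^2=\min_{|\mathbf x|=1}\big((\mathbf x^\top\mathbf A\mathbf x)^2+(\mathbf x^\top\mathbf B\mathbf x)^2\big).
\]

\begin{prop}\label{gap}
In the setting of Section~\ref{setting}, $c(\mathbf A,\mathbf B)\le Ch^2$. Since $Nh^3\asymp h$, the gap condition fails for all sufficiently small $h$.
\end{prop}

\begin{proof}
Apply the unsymmetrized matrices to the nodal values $\mathbf U$ of a fixed smooth field $U\ne0$. By \eqref{linear} and Taylor's formula, $\sum_jw_{ij}(U_i-P_iU_j)=O(h^2)$. On the ring the metric is $I+O(h^2)$ and the Christoffel symbols are $O(h)$, so the rest of the stiffness row is also $O(h^2)$, as is the mass row. Both quadratic forms are therefore $O(Nh^2)$ at $\mathbf U$, while $|\mathbf U|^2\asymp N$.
\end{proof}

\section{Examples with Incorrect Limits}\label{sec4}

We now show that the limit weight in Theorem~\ref{main} can differ from one. Section~\ref{torussec} treats the uniform grid on a torus, and Section~\ref{anysec} prescribes the weight on an arbitrary surface. By Proposition~\ref{gap}, these examples do not contradict \cite[Theorem~4.1]{PH}. They show that its gap condition cannot be discarded.

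\subsection{Uniform grid on the torus}\label{torussec}

\begin{theo}\label{torus}
Let $M$ be the torus parameterized by $((2+\cos\theta)\cos\phi,(2+\cos\theta)\sin\phi,\sin\theta)$, and let $X$ consist of the points with $\theta,\phi\in\eps\mathbb Z$, where $2\pi/\eps$ is an integer. For every sufficiently large fixed $k$ and each of the three operators in Theorem~\ref{main},
\[
\hat\lambda_\ell=\lambda_\ell\big[1+\tfrac13\sgn K\big]+O(h).
\]
The ratio of this limit to the true eigenvalue tends to $3\pi/(3\pi+1)\approx0.904$ as $\ell\to\infty$.
\end{theo}

\begin{proof}
The grids are quasi-uniform with $h\asymp\eps$. In the chart at $A=x_i$, the nearby points lie within $O(\eps^2)$ of a rectangular lattice with sides $l_1=\eps$ and $l_2=(2+\cos\theta_i)\eps$. The circumcircle of a lattice cell stays at distance at least $c\eps$ from all other lattice points. Hence the Delaunay triangles are halves of grid cells, and only the diagonals need to be determined.

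Let $ABCD$ be a grid cell. In $\BR^3$ it is an isosceles trapezoid. Its diagonals have equal length and meet at a point $O$ with $|OA||OC|=|OB||OD|$. In any planar convex quadrilateral, the intersecting chords theorem shows that $AC$ is the unique Delaunay diagonal exactly when $|OA||OC|<|OB||OD|$. Projection along $n=n(A)$ multiplies each product by $1-(n\cdot u)^2$, where $u$ is the unit direction of its diagonal. So the chart at $A$ selects $AC$ or $BD$ according as
\[
(n\cdot(C-A))^2-(n\cdot(D-B))^2
\]
is positive or negative. The coordinate directions are principal, with curvatures $\kappa_1,\kappa_2$. By Taylor's formula this difference is
\[
\tfrac14(\kappa_1l_1^2+\kappa_2l_2^2)^2-\tfrac14(\kappa_1l_1^2-\kappa_2l_2^2)^2+O(\eps^5)=K(A)\,l_1^2l_2^2+O(\eps^5).
\]
Thus the ring consists of the four adjacent cells when $K(A)>C\eps$, and of half of each when $K(A)<-C\eps$.

Since $|\mathrm{Vor}_i|=l_1l_2(1+O(\eps))$, we obtain $\rho_X=1+\frac13\sgn K+O(h)$ outside two strips of width $O(h)$. By the trace inequality, the integral of $|U|^2$ over these strips is at most $Ch\|U\|_{H^1}^2$. The first claim follows from Theorem~\ref{main}(a) and the max-min principle. The second follows from Weyl's law, because $|M|=8\pi^2$ and $\int_M(1+\frac13\sgn K)=8\pi^2+8\pi/3$.
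\end{proof}

\subsection{Prescribed weights on arbitrary surfaces}\label{anysec}

To make the weight large, we place many points along a short arc, so that each of them, in its own chart, is the apex of a Delaunay triangle on the same distant base. Put
\[
\alpha(t)=(\cos t,\sin t),\qquad b_\pm=\big(-\tfrac12,\pm\tfrac{\sqrt3}2\big).
\]
Given an orthonormal frame $(\mathbf t_1,\mathbf t_2)$ at $o\in M$ and a scale $\eps$, write $y_o(\xi)=o+\eps\xi+z_o(\eps\xi)n(o)$. Call the frame \emph{admissible} if the entries of $S=S(o)$ satisfy
\begin{equation}\label{adm}
3S_{11}S_{22}+S_{22}^2+2S_{12}^2>\tfrac12|S|^2,
\end{equation}
where $|S|$ is the Frobenius norm. This is an open condition, and it can be met whenever $S\ne0$. If $K\le0$, choose a frame with $S_{11}=0$. If $K>0$, choose a principal frame with $|S_{22}|\ge|S_{11}|$. In both cases the left side is at least $|S|^2$.

\begin{lem}\label{cluster}
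There is an absolute constant $t_0\in(0,\frac12)$ with the following property. Given an admissible frame and an integer $r\ge1$, for small $\eps$ there are points $\xi_j=\alpha(jt_0/r)+O(\eps^2)$, $0\le j\le r$, such that in the chart at $y_o(\xi_j)$, all $y_o(\xi_l)$ with $l\ne j$ lie strictly outside the circle through $y_o(\xi_j)$ and $y_o(b_\pm)$. The statement is uniform on compact sets of admissible frames.
\end{lem}

\begin{proof}
In the chart at $y_o(a)$, move the origin to the image of $o$ and divide by $\eps$. Let $u(\xi)$ be the resulting image of $y_o(\xi)$. Up to an orthogonal map, $u(\xi)=\xi+O(\eps^2)$. The normal at $y_o(a)$ is proportional to $n(o)-\nabla z_o(\eps a)$. Subtracting the squared normal component from $|y_o(\xi)-o|^2$ gives
\[
|u(\xi)|^2=|\xi|^2+\eps^2H(a,\xi)+O(\eps^3),\qquad H(a,\xi)=(a\cdot S\xi)(\xi\cdot S\xi)-(a\cdot S\xi)^2.
\]
Let $L(s,\cdot)$ be the affine function of one variable with $L(s,\pm\sqrt3/2)=H(\alpha(s),b_\pm)$, and set
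\[
G(s,t)=\frac{H(\alpha(s),\alpha(t))-L(s,\sin t)}{\cos t+\frac12},\qquad f(t)=-\int_0^t\partial_2G(t',t')\,dt'.
\]
(This choice of $f$ is the envelope formula used for self-selection in economics \cite{Mi}.) Define
\[
\xi(t)=\big(1+\tfrac12\eps^2(\cos t+\tfrac12)f(t)\big)\alpha(t),\qquad \xi_j=\xi(jt_0/r).
\]

A point lies outside the circle through three others exactly when $|u|^2-1$ at that point exceeds the affine interpolant of $|u|^2-1$ at the three. Apply this test to $\xi(t)$ and the triple $\xi(s),b_+,b_-$, in the chart at $y_o(\xi(s))$. All four values are $O(\eps^2)$, so replacing the positions by $\alpha(t),\alpha(s),b_\pm$ in the interpolation costs only $O(\eps^4)$. The excess is therefore
\begin{equation}\label{excess}
\eps^2(\cos t+\tfrac12)\big[f(t)+G(s,t)-f(s)-G(s,s)\big]+O(\eps^3).
\end{equation}
By the definition of $f$, the bracket equals $-\int_s^t\int_s^{t'}\partial_1\partial_2G(s',t')\,ds'\,dt'$.

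It remains to compute the mixed derivative. Since $\alpha(0)=\mathbf t_1$ and $\alpha'(0)=\mathbf t_2$,
\[
\partial_sH(\alpha(s),\xi)\big|_{s=0}=\Phi(\xi)-S_{11}\,\mathbf t_2\cdot S\xi,\qquad
\Phi(\xi)=(\mathbf t_2\cdot S\xi)\,(\xi-\mathbf t_1)\cdot S(\xi-\mathbf t_1).
\]
The linear term contributes a constant to $\partial_1G(0,t)$, and $\Phi$ vanishes to second order at $\mathbf t_1$. Moreover,
\[
\Phi(b_\pm)=\big(-\tfrac12S_{12}\pm\tfrac{\sqrt3}2S_{22}\big)\big(\tfrac94S_{11}\mp\tfrac{3\sqrt3}2S_{12}+\tfrac34S_{22}\big).
\]
Hence, by \eqref{adm},
\[
\partial_1\partial_2G(0,0)=-\frac23\cdot\frac{\Phi(b_+)-\Phi(b_-)}{\sqrt3}=-\tfrac12\big(3S_{11}S_{22}+S_{22}^2+2S_{12}^2\big)<-\tfrac14|S|^2.
\]
As $G$ is a quadratic form in $S$ with fixed smooth coefficients, $\partial_1\partial_2G\le-|S|^2/8$ on $[0,t_0]^2$ for an absolute $t_0$. The bracket in \eqref{excess} is then at least $|S|^2(t-s)^2/16$. For small $\eps$ the excess is positive whenever $|t-s|\ge t_0/r$.
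\end{proof}

\begin{theo}\label{universal}
Let $M\subset\BR^3$ be a smooth, closed, connected surface. Let $\rho\in L^\infty(M)$ satisfy $\rho\ge1$, with $\rho=1$ almost everywhere on $\{S=0\}$. There is a quasi-uniform sequence, with $c_q$ at most an absolute multiple of $\|\rho\|_\infty$ and with uniquely determined rings, along which $\rho_X\to\rho$ weakly-$*$. Consequently, for every fixed $k\ge k_0(c_q)$, every $\ell$, and each of the three operators, $\hat\lambda_\ell\to\lambda_\ell[\rho]$.
\end{theo}

\begin{proof}
Fix a small $\eta>0$. A \emph{patch} is the graph of $z_x$ over a closed disc centered at the origin, with diameter at most $\eta$. It carries the frame obtained by projecting and orthonormalizing a frame at $x$. By Vitali's theorem, finitely many disjoint patches with everywhere admissible frames cover $\{S\ne0\}$ up to area $\eta$. Call them active. Cover their complement in $M$, up to area $\eta$, by finitely many further disjoint patches, called passive. On the passive patches $\rho=1$ outside a set of area at most $\eta$.

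Lift to each patch the equilateral lattice that contains the triangle $\eps\alpha(0),\eps b_+,\eps b_-$. In each active patch, mark the translates of this triangle under $20$ times the translation lattice, omitting those within $20\eps$ of the boundary. If $o$ is the lifted center of a marked triangle, replace its vertices by the points $y_o(\xi_0)$ and $y_o(b_\pm)$ of Lemma~\ref{cluster}, with $r$ to be chosen below. Complete the cloud by a maximal set of points at distance at least $2\eps$ from each other and from the points already placed. None of these falls more than $2\eps$ inside a patch.

To \emph{activate} a marked triangle means to add the points $y_o(\xi_1),\dots,y_o(\xi_r)$. Whichever triangles are activated, $c\eps\le h\le 3\eps$ and $q\ge c\eps/r$ with $c$ absolute. By an arbitrarily small perturbation of all the potential points, we may assume that no four nearby ones are concyclic in the chart at any of them. This preserves the strict inequalities of Lemma~\ref{cluster}, and makes all rings unique.

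For a patch $\Omega$, let $\mu(\Omega)=\sum_{x_i\in\Omega}m_i$. Suppose first that nothing is activated. In every chart away from $\partial\Omega$, the nearby points are within $C\eta\eps$ of an equilateral lattice. The rings there consist of lattice triangles, each counted three times, so $\mu(\Omega)=|\Omega|+o(1)$ as $\eps\to0$.

Next activate every marked triangle in an active patch. The cloud points other than $y_o(\xi_l)$ and $y_o(b_\pm)$ are at distance at least $3\eps/2$ from $o$. By Lemma~\ref{cluster}, the ring of $y_o(\xi_j)$ therefore contains the triangle with base $y_o(b_\pm)$, so its mass is at least $\eps^2/3$. Thus $\mu(\Omega)\ge c_0r|\Omega|$ for small $\eps$, with $c_0>0$ absolute. Fix $r=\lceil\|\rho\|_\infty/c_0\rceil$.

A single activation affects boundedly many rings, all in one patch, and so changes $\mu(\Omega)$ by $O(\eps^2)$. Activating the triangles one at a time, we can stop with $\mu(\Omega)=\int_\Omega\rho+o(1)$ in each active patch. Since $\rho_X$ is bounded independently of $\eta$, every Lipschitz function $\psi$ satisfies
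\[
\limsup_{\eps\to0}\Big|\int_M(\rho_X-\rho)\psi\Big|\le C\eta\|\psi\|_{W^{1,\infty}}.
\]
A diagonal sequence with $\eta\to0$ gives weak-$*$ convergence, and Theorem~\ref{main}(b) applies.
\end{proof}

\begin{cor}
Each of the following occurs along some quasi-uniform sequence, for every sufficiently large fixed $k$.
\begin{enumerate}
\item[(a)] On any given $M$, any prescribed number of estimated Bochner eigenvalues converge to negative limits.
\item[(b)] On the unit sphere, for any given $t\ge1$, the estimates of the Bochner eigenvalues $j(j+1)-1$ converge to $j(j+1)/t-1$, and those of the Hodge eigenvalues $j(j+1)$ converge to $j(j+1)/t$.
\item[(c)] On the unit sphere, for any given smooth metric $g'$ on $\mathbb S^2$, the scalar estimates converge to the Laplace--Beltrami eigenvalues of a constant multiple of $g'$.
\end{enumerate}
\end{cor}

\begin{proof}
Take $\rho=t$ on $\{S\ne0\}$ and $\rho=1$ elsewhere. The Bochner form is then $\int(|\nabla U|^2-(t-1)|SU|^2)$. For large $t$ it is negative definite on any fixed finite-dimensional space on which $\int|SU|^2$ is positive definite. This proves (a). On the unit sphere $S^2=I$ and $K=1$, which gives (b). By uniformization, a sufficiently large multiple of $g'$ is isometric to $\rho$ times the round metric for a smooth $\rho\ge1$. Its eigenvalue problem is $\Delta_Mu=\lambda\rho u$, which proves (c).
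\end{proof}

\begin{remark}
These examples rely on nearly concyclic points. By Lemma~\ref{global}(a) and Theorem~\ref{main}(c), a suitable displacement of size $O(h^3)$ restores convergence. Equivalently, displacements of that size can change the computed eigenvalues by an amount that does not tend to zero.
\end{remark}

\section{Convergence Rates}\label{sec5}

Section~\ref{lowersec} shows that Theorem~\ref{main}(c) is sharp, and Section~\ref{secondsec} gives a second-order estimator. Only the Bochner Laplacian is considered here.

\subsection{Lower bound for compatible meshes}\label{lowersec}

We compare two almost identical clouds whose stencils differ by one point at a positive fraction of the vertices. The next lemma ensures that such an exchange affects the fitted curvature.

\begin{lem}\label{exchange}
Let $Y\subset\BR^2$ be a finite set with positive weights on which quadratic least-squares fitting is uniquely solvable. Let $\varphi\ne0$ be a cubic form, $S\ne0$ a symmetric matrix, and $\omega>0$. Let $p_y$ be the fit of $\varphi$ after adding the point $y$ with weight $\omega$. Then $F(y)=\tr(SD^2p_y)$ is not radial on any annulus centered at the origin.
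\end{lem}

\begin{proof}
Let $p$ be the fit on $Y$, let $\mathbf m(y)$ be the vector of monomials of degree at most two, and let $\mathbf G$ be their Gram matrix on $Y$. Let $\mathbf f\ne0$ represent the functional $\tr(SD^2\,\cdot\,)$ on coefficient vectors. The Sherman--Morrison formula gives
\[
F(y)-\tr(SD^2p)=\frac{\omega\,(\varphi-p)(y)\;\mathbf f^\top\mathbf G^{-1}\mathbf m(y)}{1+\omega\,\mathbf m(y)^\top\mathbf G^{-1}\mathbf m(y)}.
\]
The numerator is a nonzero polynomial. It has a zero on every large circle, because $\varphi$ is odd and dominates $p$. If $F$ were radial on an annulus, it would be radial everywhere by analyticity. The numerator would then vanish on all large circles, a contradiction.
\end{proof}

\begin{theo}\label{lower}
Let $M\subset\BR^3$ be a smooth, closed, connected surface that is not a round sphere. Fix $k\ge k_0(40)$, $\sigma\in\{0,1\}$, and an eigenvalue $\lambda$ of $\Delta_B$. There are $c>0$ and compatible $40$-quasi-uniform clouds with $h\to0$, whose stencils and rings are uniquely determined, such that
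\[
\max_{\ell:\,\lambda_\ell=\lambda}|\hat\lambda_\ell-\lambda|\ge ch\asymp N^{-1/2}.
\]
\end{theo}

\begin{proof}
\emph{Step 1: changing one fit.} Replace $p_i$ by another quadratic $p_i'$ satisfying \eqref{fit}, keeping the ring. Write $S=S(x_i)$ and $\nabla(p_i'-p_i)(v)=\beta+Ev$, where $\beta=O(h^2)$ and $E=O(h)$. In Lemma~\ref{row}, the matrices $B_{ij}$ change by $O(h^3)$, and $m_i(D^2p_i)^2$ changes by $m_i(SE+ES)+O(h^4)$. By \eqref{coef}, $c_{ij}(W)$ changes by
\[
-\sigma\big((\beta+Ev_{ij})\cdot W_i\big)Sv_{ij}+O\big(h^3\delta_i(W)+h^4|W_i|\big).
\]
The contribution of $\beta$ to the row cancels by \eqref{linear}. The $i$th term of $\hat s(W,W)$ therefore changes by
\begin{equation}\label{change}
W_i\cdot Z_iW_i+O\big(|W_i|(h^3\delta_i(W)+h^4|W_i|)\big),\qquad Z_i=2S(\sigma Q_i-m_iI)E,
\end{equation}
where $Q_i=\frac12\sum_jw_{ij}v_{ij}\otimes v_{ij}$. Note that $Z_i=O(h^3)$.

\emph{Step 2: a planar pattern.} The cubic Taylor term $\varphi_x$ of $z_x$ is one sixth of the covariant derivative of the second fundamental form. If it vanished everywhere, the principal curvatures would be constant, and $M$ would be a round sphere. Since $S$ cannot vanish on an open set where $\varphi_x\ne0$, there is a point $x_*$ at which both are nonzero. Fix a smooth orthonormal frame near $x_*$.

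Let $Y$ consist of $k-1$ points nearest to the origin in $\mathbb Z^2\setminus\{(\pm1,\pm1)\}$, with the weights of Section~\ref{setting}, and let $R$ be their largest norm. By Lemma~\ref{exchange} with $\omega=1/k$, there are $y,y'$ with $|y|=|y'|\in(R+1,R+2)$ and $F(y)\ne F(y')$. We may assume $|y-y'|\ge1$, since otherwise a distant point of the same circle can replace one of them.

The ring of the origin has vertices $(\pm1,0)$ and $(0,\pm1)$, with second moment $Q^0=I$ and mass $m^0=2/3$. Let $E^0(x)$ be the Hessian of the fit of $\varphi_x$ on $Y\cup\{y'\}$ minus that on $Y\cup\{y\}$, and set
\[
\zeta(x)=2\tr\big(S(x)(\sigma Q^0-m^0I)E^0(x)\big).
\]
Then $\zeta(x_*)=2(\sigma-\frac23)(F(y')-F(y))\ne0$. Perturb the pattern $Y\cup\{y,y'\}$ slightly, keeping the origin and the relation $|y|=|y'|$, so that no four points lie on a circle or line and no other tie between distances from a point remains. Redefine $Q^0,m^0,E^0$ and $\zeta$ for the perturbed pattern. By continuity, $\zeta$ has one sign and $|\zeta|\ge c$ on a neighborhood $\Omega$ of $x_*$.

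\emph{Step 3: the clouds.} Choose a maximal $R'\eps$-separated set of sites $o\in\Omega$, and lift the pattern at each site by $y_o$. Ambient and planar distances differ by $O(\eps^3)$, so moving the copy of $y'$ by $O(\eps^3)$ restores its exact tie with the copy of $y$. Add a maximal set of points at distance at least $10\eps$ from each other and from all copies. Take $R'$ so large, depending on $k$, that no stencil and no set of diameter $10h$ meets two copies.

The union of the copies is protected for small $\eps$. By Lemma~\ref{global}(a), moving the added points makes the whole cloud protected, and a further arbitrarily small move removes all distance ties involving them. We have $c\eps\le h\le11\eps$ and $q\ge\eps/3$. The only ambiguous stencils are those of the sites, each of which consists of the copy of $Y$ together with the copy of $y$ or of $y'$.

Let $\hat s$ use $y$ at all sites, and let $\hat s'$ use $y'$. Either choice is forced by an arbitrarily small radial move of the copies of $y$. Such a move preserves protection, the rings and all other stencils, and changes the corresponding eigenvalues arbitrarily little. It thus suffices to prove the lower bound for one of $\hat s,\hat s'$. By \eqref{change} and \eqref{norms},
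\begin{equation}\label{diff}
d(W):=(\hat s'-\hat s)(W,W)=\sum_oW_o\cdot Z_oW_o+O(h^2)\|W\|_1^2,\qquad \tr Z_o=\eps^3\zeta(o)+O(\eps^4).
\end{equation}

\emph{Step 4: the eigenvalues.} By \eqref{mass}, we may use the common mass form $\sum_im_i|W_i|^2$, at a cost $O(h^4)$ in each eigenvalue. Let $W^\ell$ and $W'^\ell$ be orthonormal eigenvectors of the two problems, and let $U_\ell$ be orthonormal eigenfields of $\Delta_B$. Fix $L$ with $\lambda_L<\lambda_{L+1}$. The minimum principle for sums of eigenvalues gives
\begin{equation}\label{fan}
\sum_{\ell\le L}d(W'^\ell)\le\sum_{\ell\le L}(\hat\lambda'_\ell-\hat\lambda_\ell)\le\sum_{\ell\le L}d(W^\ell).
\end{equation}
By Lemma~\ref{forms} and Theorem~\ref{main}(c), these eigenvectors are bounded in $\|\cdot\|_1$. Along subsequences, their interpolants converge weakly in $H^1$ and strongly in $L^2$. Testing against smooth fields shows that, for either family, the limits form an orthonormal basis of the span of $U_1,\dots,U_L$.

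Rotation by $\pi/2$ in the tangent planes commutes with $\Delta_B$. Hence $\sum_{\ell\le L}U_\ell\otimes U_\ell=\frac12\sum_{\ell\le L}|U_\ell|^2I$, for any such basis. By \eqref{diff}, both outer sums in \eqref{fan} equal $\frac12\sum_o\tr Z_o\sum_{\ell\le L}|U_\ell(o)|^2+o(h)$. Subtracting the results for two values of $L$ (the smaller may be zero) yields
\[
\sum_{\ell:\,\lambda_\ell=\lambda}(\hat\lambda_\ell'-\hat\lambda_\ell)=\frac{\eps^3}2\sum_o\zeta(o)\sum_{\ell:\,\lambda_\ell=\lambda}|U_\ell(o)|^2+o(h).
\]
By unique continuation \cite{Ar}, an eigenfield cannot vanish on $\Omega$. The inner sum is therefore bounded below on a disc in $\Omega$, which contains at least $c\eps^{-2}$ sites. Since $\zeta$ has one sign, the right side has modulus at least $ch$. So one of the two problems has an error of this order.
\end{proof}

\subsection{A second-order estimator on the same local meshes}\label{secondsec}

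The preceding examples exploit the discontinuity of $m_i$ and of $p_i$. Consider instead the forms
\[
a^*(V,W)=\frac12\sum_{i,j}w_{ij}(P_iV_j-V_i)\cdot(P_iW_j-W_i),\qquad
b^*(V,W)=\frac14\sum_{i,j}w_{ij}|v_{ij}|^2\,V_i\cdot W_i.
\]
They use neither quantity, and $a^*$ is symmetric and positive semidefinite. The ingredients are standard: the masses are Voronoi areas \cite{MDSB,LPG}, and $a^*$ is a cotangent connection energy, as in \cite{SSC}, with projections in place of rotations. The point of the next theorem is that it requires no compatibility.

\begin{theo}\label{second}
In the setting of Section~\ref{setting}, the eigenvalues of $a^*$ relative to $b^*$ satisfy $|\lambda^*_\ell-\lambda_\ell|\le C_\ell h^2$.
\end{theo}

\begin{proof}
By \eqref{weights} and \eqref{norms}, replacing $w_{ij}$ by $w^0_{ij}$ and $|v_{ij}|$ by $|x_j-x_i|$ changes both forms by $O(h^2)\|V\|_1\|W\|_1$. We make these replacements in the next two estimates.

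\emph{Arbitrary fields.} Split $w^0_{ij}$ into the contributions $w^T_{ij}$ of the triangles of $M_h$. If $P_T$ projects onto the plane of $T$, the cotangent formula gives
\[
\frac12\sum_{i,j\in T}w^T_{ij}(x_j-x_i)\otimes(x_j-x_i)=|T|P_T.
\]
Also $|P_iW_j-W_i|^2=|W_j-W_i|^2-(n(x_i)\cdot W_j)^2$, and $n(x_i)\cdot W_j=(x_j-x_i)\cdot S(x_j)W_j+O(h^2|W_j|)$. Freeze $S$ and $W$ on each triangle in this normal term and in the mass. Summing and polarizing, we obtain
\begin{equation}\label{first}
|a^*(V,W)-a_1(\Pi V,\Pi W)|+|b^*(V,W)-b_1(\Pi V,\Pi W)|\le Ch\|V\|_1\|W\|_1.
\end{equation}
As in Theorem~\ref{main}, this implies $\lambda^*_\ell=\lambda_\ell+O(h)$.

\emph{Smooth fields.} Let $\Psi$ be smooth on $M\times M$, with $\Psi(x,\exp_xv)=\Xi_x(v,v)+O(|v|^3)$ for a symmetric tensor $\Xi$. We claim that
\begin{equation}\label{quad}
\frac12\sum_{i,j}w^0_{ij}\Psi(x_i,x_j)=\int_M\tr\Xi+O(h^2).
\end{equation}
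For $\Psi=(u(x)-u(y))(u'(x)-u'(y))$, the left side is $\int\langle dI_hu,dI_hu'\rangle+O(h^2)$. Expanding about $u,u'$, integrating the two cross terms by parts and using \eqref{interp} gives \eqref{quad}. Every $\Xi$ is a finite sum of tensors $f\,du\,du$, with $u$ linear on $\BR^3$, and $f\,du\,du=d(fu)\,du-\frac12df\,d(u^2)$ in symmetric products. By subtraction we may therefore assume $\Xi=0$. Since $w^0$ is symmetric, we may also symmetrize $\Psi$. Then $\Psi(\exp_xv,\exp_x(-v))$ is even in $v$ and $O(|v|^3)$, hence $O(|v|^4)$, and \eqref{quad} follows.

For smooth fields $U,U'$, apply \eqref{quad} to $P_x(U(y)-U(x))\cdot P_x(U'(y)-U'(x))$ and to $\frac12|x-y|^2U(x)\cdot U'(x)$. This gives
\begin{equation}\label{smooth}
a^*(U,U')=a_1(U,U')+O(h^2),\qquad b^*(U,U')=b_1(U,U')+O(h^2).
\end{equation}

\emph{Eigenvalues.} Let $U_1,\dots,U_r$ be an orthonormal basis of the eigenspace of $\lambda$, identified with their nodal values, and put $e=a^*-\lambda b^*$. By \eqref{first} and \eqref{interp}, $|e(U_a,W)|\le Ch\|W\|_1$. Exactly $r$ discrete eigenvalues tend to $\lambda$, and the others satisfy $|\lambda^*_\ell-\lambda|\ge c(1+\lambda^*_\ell)$. Split $U_a=U_a'+U_a''$ into its components along these two groups of eigenvectors.

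Test the residual against $U_a''$ with each eigencomponent multiplied by $\sgn(\lambda_\ell^*-\lambda)$. Since $a^*+b^*$ is equivalent to $\|\cdot\|_1^2$, this gives $\|U_a''\|_1\le Ch$. By \eqref{smooth},
\[
e(U_a',U_b')=e(U_a,U_b)-e(U_a'',U_b'')=O(h^2),\qquad b^*(U_a',U_b')=\delta_{ab}+O(h^2).
\]
The $U_a'$ thus form a nearly orthonormal basis of the span of the first group, whose eigenvalues are therefore $\lambda+O(h^2)$.
\end{proof}

\section{Summary}

For quasi-uniform clouds on smooth closed surfaces in $\BR^3$, with exact tangent planes, vertex quadrature and a fixed large stencil size, we identified the eigenvalue problem that the local curved mesh method approximates. Its second-order part is always correct, but its mass and curvature terms carry a weight determined by the overlap of the local meshes. Away from planar points, any bounded weight that is at least one can occur. Compatibility removes this weight and yields the rate $N^{-1/2}$, which is sharp for the Bochner Laplacian on every surface other than a round sphere. An assembly based only on the cotangent weights attains $N^{-1}$ for the Bochner Laplacian without compatibility.

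We have not determined which weights below one can occur, nor the worst-case rate for compatible clouds on the round sphere. Independent random samples, which are not quasi-uniform, lie outside this analysis, as do estimated tangent planes and growing stencils.

\appendix
\section{Proofs of Technical Lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{planar}]
(a) If $y=x+v+z_x(v)n(x)$, then
\[
P_{x'}(y-x')=P_{x'}(x-x')+P_{x'}v+z_x(v)P_{x'}n(x).
\]
The two normals differ by $O(h)$. Hence $P_{x'}$ is within $O(h^2)$ of an isometry on $T_xM$, and the last term is $O(h^3)$.

(b) The projected stencil is $q$-separated, and every point of the disc of radius $10h$ is within $h$ of it. An empty open disc of radius greater than $h$ with the origin on its boundary, or an empty half-plane of this kind, would contain an empty disc of radius slightly greater than $h$ centered in that region. This is impossible. The lower bound on the angles follows from the law of sines.

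(c) Move the points linearly. Separation and density persist with slightly worse constants, and so does the conclusion of (b). The Delaunay property is expressed by polynomial inequalities in time. The time interval therefore splits into finitely many closed intervals, on each of which one ring is Delaunay. On each interval the cotangent formula has derivative $O(\delta)$. The values agree at the endpoints because $w_{ij}$ is independent of tie-breaking.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{global}]
(a) By Lemma~\ref{planar}, a triangle of $R(i)$ has the same orientation in the charts at its three vertices, with circumradius at most $h+O(h^3)$. In a protected cloud, its in-circle test against each nearby point is strict and has the same outcome in all three charts. Its circumdisc is thus empty in all three, which proves compatibility.

To obtain protection, place the points one at a time, starting with the fixed subset. When placing $x_i$, use the chart at its original position, scaled by $1/h$. There are boundedly many nearby triples of points already placed. For each triple, the determinant is a function $\mathcal D(u)=\alpha|u|^2+\beta\cdot u+\gamma$ of the new position, with $\alpha$ bounded, and
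\[
|\nabla\mathcal D|^2-4\alpha\mathcal D=|\beta|^2-4\alpha\gamma=(d_1d_2d_3)^2\ge c.
\]
Here $d_1,d_2,d_3$ are the scaled distances within the triple. The second equality is the circumradius formula, extended by continuity to collinear triples. The forbidden set $\{|\mathcal D|\le C_1h^2\}$ therefore lies within $Ch^2$ of a circle or a line. For $C_2\ge1$, it meets a disc of radius $C_2h^2$ in area at most $CC_2h^4$. If $C_2$ is large, the forbidden sets do not cover this disc, so $x_i$ can be placed within $O(h^3)$ of its original position.

(b) Let $X'$ be the compatible cloud from (a), or $X$ itself if it is compatible. The rings of $X'$ are the vertex stars of a closed simplicial surface. Let $M_h$ be its realization by flat triangles with vertices in $X$. By Lemma~\ref{planar}(a), the edge lengths agree with those in the rings of $X'$ up to a factor $1+O(h^2)$. This gives the shape bounds and $w^0_{ij}=w_{ij}(X')+O(h^2)$. Lemma~\ref{planar}(c) then gives \eqref{weights}.

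The star of $x_i$ in $M_h$ is the graph of a piecewise linear interpolant of $z_i$ over a planar fan around the origin. In this chart, the closest point projection differs from the identity by a map with local Lipschitz constant $O(h)$. It is therefore a local homeomorphism, and hence a covering of $M$.

Suppose that a point $y$ of a triangle $T$ projects to $x_i$. Then $|y-x_i|\le Ch^2$. In a ring of $X'$ containing $T$, the image of $x_i'$ lies within $Ch^2$ of the triangle and outside its open circumdisc. Since the angles are bounded below, it lies within $Ch^2$ of a vertex. By separation, $x_i$ is a vertex of $T$. The normal line at $x_i$ meets the star of $x_i$ only at $x_i$, so $y=x_i$. The covering thus has one sheet.
\end{proof}

\end{document}
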